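\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf A short proof by reflection of the risk bound for the fractional posterior in generalized reduced-rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai (2024) gave a rank-adaptive bound on the R\'enyi risk of the fractional posterior in generalized reduced-rank regression under a spectral scaled Student prior. We give a short, self-contained proof. Each parameter is paired with its reflection through the true matrix. This cancels the noise in the likelihood and the cross terms in the prior, and concavity of the log-determinant then bounds the normalizing constant from below. No variational inequality or eigenvalue perturbation argument is needed. Mai's concentration theorem follows from the same calculation, with an exponentially small failure probability for canonical and probit links. The original statement omits three conditions that its proof uses, and we show that it is false without any one of them. We recover its exact constants under weaker versions of these conditions.
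\end{abstract}

\section{Introduction}

Reduced-rank regression relates $q$ responses to $p$ predictors through a coefficient matrix of small rank \cite{And,Ize}. Generalized linear versions of the model accommodate binary and other non-Gaussian responses \cite{Luo}. Mai \cite{Mai} studied the fractional posterior for these models, with the spectral scaled Student prior of \cite{Dal}. The main result, \cite[Theorem~1]{Mai}, bounds the expected R\'enyi risk per entry by $r^*(p+q)/(nq)$ up to constants and a logarithm. Here $n$ is the sample size and $r^*$ is the unknown rank.

The proof in \cite{Mai}, which is the only one we know, combines four results. The first is the PAC-Bayesian inequality of Alquier and Ridgway \cite[Theorem~2.6]{AR}, based on the Donsker--Varadhan formula. The second is a quadratic bound on the Kullback--Leibler divergence in the model. The third is the second moment of the prior \cite[Lemma~1]{Dal}. The fourth, which produces the rank, is Dalalyan's bound on the divergence between the prior and its translate \cite[Lemma~2]{Dal}. It is proved by showing that a certain matrix product has at most $2r^*$ eigenvalues different from one, and then controlling those eigenvalues.

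We work directly with the normalizing constant of the posterior and average its integrand over the two points $B_0\pm M$, where $B_0$ is the true matrix. The identity
\[
\tfrac12\bigl[(B_0+M)(B_0+M)^\top+(B_0-M)(B_0-M)^\top\bigr]=B_0B_0^\top+MM^\top
\]
replaces the eigenvalue analysis by one use of the concavity of $\log\det$. For a canonical link the same averaging removes the data from the log-likelihood ratio. The lower bound is then deterministic, so the concentration result \cite[Theorem~3]{Mai} needs only Markov's inequality. Every auxiliary result is proved below.

Several ingredients are known. Our first step, an application of Tonelli's theorem to the powered likelihood ratio, is the usual starting point for fractional posteriors \cite{WH,Zha,BPY,AR}. Kakade and Ng \cite{KN} obtained deterministic bounds on the marginal likelihood of generalized linear models with bounded curvature, by a variational argument. Huggins and Tenenbaum \cite{HT} extended them to multivariate Student priors. Averaging over $\pm M$ is the classical way to bound the Gaussian measure of a shifted symmetric set; see \cite[Section~5]{VZ}. The marginals of the matrix Student distribution are also classical \cite{Dic}. Our contribution is the reflection inequality for this prior (Lemma~\ref{lem:reflect}) and the resulting proof.

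Section~\ref{sec:model} fixes the setting. Section~\ref{sec:main} states the results and compares them with \cite{Mai}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} some final comments.

\section{Model and method}\label{sec:model}

\subsection{Notations}

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\I_d$ for the identity matrix. For $\alpha\in(0,1)$, the R\'enyi divergence between laws $P,R$ with densities $u,v$ is
\[
D_\alpha(P,R)=\frac1{\alpha-1}\log\int u^\alpha v^{1-\alpha}\ \ge 0 .
\]
For laws of an $n\times q$ random matrix we put $\bar D_\alpha=D_\alpha/(nq)$. This per-entry divergence is the one used in \cite{Mai}, as the factor $1/(nq)$ in Lemmas~1 and~3 there shows.

\subsection{Model}

The design $X\in\R^{n\times p}$ is fixed and nonzero. For $B\in\R^{p\times q}$, let $P_B$ be the law of a matrix $Y\in\R^{n\times q}$ whose entries are independent with densities
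\[
p_{\theta_{ij}}(y)=\exp\Bigl\{\frac{y\theta_{ij}-b(\theta_{ij})}{a}+c(y,a)\Bigr\},
\qquad \theta_{ij}=\theta_{ij}(B)=g\bigl((XB)_{ij}\bigr).
\]
The scale $a>0$ is known, and $b$ is twice differentiable on an interval $\Theta$. The entry $Y_{ij}$ has mean $b'(\theta_{ij})$ and variance $ab''(\theta_{ij})$. The link $h$ enters through $g=(h\circ b')^{-1}:\R\to\Theta$, and is canonical when $g(u)=u$. The data have law $P_{B_0}$, and $r^*=\operatorname{rank}(B_0)$.

\subsection{Prior distribution and fractional posterior}

Let $L_n$ be the likelihood. For $\tau>0$ and $\alpha\in(0,1)$, the prior and the fractional posterior have densities
\[
\pi(B)\propto\det(\tau^2\I_p+BB^\top)^{-(p+q+2)/2},
\qquad
\pi_{n,\alpha}(B)\propto L_n(B)^\alpha\,\pi(B).
\]
Our bounds involve the two numbers
\[
K=2r^*(p+q+2)\log\Bigl(1+\frac{\|B_0\|_F}{\tau\sqrt{2r^*}}\Bigr),
\qquad
V=\frac{C_U}{2a}\,q\tau^2\|X\|_F^2 ,
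\]
where $K=0$ if $B_0=0$, and $C_U$ is the constant of Assumption~\ref{as:var}.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{assume}\label{as:var}
There is a constant $0<C_U<\infty$ such that $b''\le C_U$ on $\Theta$.
\end{assume}

This is the stated hypothesis of \cite[Theorem~1]{Mai}. The proof there also substitutes the linear predictor for $\theta$, which presupposes a canonical link. Some condition on the link is necessary (Proposition~\ref{prop:false}), and we use the following weaker one.

\begin{assume}\label{as:link}
At least one of the following holds.
\begin{enumerate}
\item[(i)] For every possible response $y$, the map $u\mapsto\log p_{g(u)}(y)+C_Uu^2/(2a)$ is convex.
\item[(ii)] For all $u,v\in\R$, $|g(u)-g(v)|\le|u-v|$.
\end{enumerate}
\end{assume}

Under Assumption~\ref{as:var}, a canonical link satisfies both alternatives. Probit regression satisfies (i) with $a=C_U=1$. Indeed, if $\phi$ and $\Phi$ are the standard normal density and distribution function, then
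\[
\log\Phi(\pm u)+u^2/2=\log\int_{-\infty}^0e^{\mp tu}\phi(t)\,\dd t,
\]
which is convex in $u$ by H\"older's inequality. Thus we cover every example in \cite{Mai} that satisfies Assumption~\ref{as:var}: Gaussian, logistic and probit regression. In the Poisson, gamma and negative binomial examples, $b''$ is unbounded.

\subsection{Consistency results}\label{sec:cons}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:var} and~\ref{as:link}, for all $\alpha\in(0,1)$, $\tau>0$ and $B_0\in\R^{p\times q}$,
\begin{equation}\label{eq:main}
\E\int\bar D_\alpha(P_B,P_{B_0})\,\pi_{n,\alpha}(\dd B)\le\frac{K+\alpha V}{(1-\alpha)\,nq}.
\end{equation}
In particular, take $\tau^2=2a/(qp\|X\|_F^2)$, so that $V=C_U/p$, and put
\[
\varepsilon_n=\frac{C_UK}{nq}
=\frac{2C_Ur^*(q+p+2)}{nq}\log\Bigl(1+\frac{\|X\|_F\|B_0\|_F\sqrt{qp}}{\sqrt{4ar^*}}\Bigr).
\]
If $C_U\ge1$ and $K\ge1/p$, then
\begin{equation}\label{eq:mai}
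\E\int\bar D_\alpha(P_B,P_{B_0})\,\pi_{n,\alpha}(\dd B)\le\frac{1+\alpha}{1-\alpha}\,\varepsilon_n .
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:mai} is the conclusion of \cite[Theorem~1]{Mai}, with the same $\tau$ and the same constants. The last step of the proof there needs $\varepsilon_n$ to dominate both $K/(nq)$ and $C_U/(nq)$. This means $C_U\ge1$ and $K\ge1$, although neither is stated. Theorem~\ref{thm:main} therefore contains every case reached by that proof. The condition $C_U\ge1$ excludes no model, since $C_U$ may be increased, and \eqref{eq:main} needs neither numerical condition.
\end{remark}

The omitted conditions cannot be dispensed with by a different proof.

\begin{proposition}\label{prop:false}
Under Assumption~\ref{as:var}, inequality \eqref{eq:mai} can fail when any one of the three conditions $K\ge1/p$, $C_U\ge1$ and Assumption~\ref{as:link} is dropped and the other two are kept.
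\end{proposition}

\subsection{Concentration results}\label{sec:conc}

\begin{theorem}\label{thm:conc}
Let Assumptions~\ref{as:var} and~\ref{as:link} hold with $C_U\ge1$. Take $\tau^2=a/(qp\|X\|_F^2)$ and put $\varepsilon_n'=\max(C_U^2/4,\,C_UK)/(nq)$. For every $\alpha\in(0,1)$,
\[
\mathbb P\Bigl[\int\bar D_\alpha(P_B,P_{B_0})\,\pi_{n,\alpha}(\dd B)\le2\,\frac{1+\alpha}{1-\alpha}\,\varepsilon_n'\Bigr]\ge1-\frac2{nq\,\varepsilon_n'}.
\]
Under Assumption~\ref{as:link}(i), this probability is at least $1-\exp(-nq\,\varepsilon_n')$.
\end{theorem}

\begin{remark}
Theorem~3 of \cite{Mai} has the same $\tau$ and the same threshold, with probability $1-2/(n\varepsilon_n')$. Its proof bounds $\int\|M\|_F^4\,\pi(\dd M)$ by the square of the second moment. That step is invalid: the density in Lemma~\ref{lem:moment} shows that the fourth moment is infinite. Our proof does not use it.
\end{remark}

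\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:cons}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Put $\ell(B)=\log\{L_n(B)/L_n(B_0)\}$, $f=e^{\alpha\ell}\pi$, and
\[
\Delta(B)=-\log\E e^{\alpha\ell(B)}=(1-\alpha)\,nq\,\bar D_\alpha(P_B,P_{B_0}).
\]
Let $Z=\int f(B)\,\dd B$ and $W=\int e^{\Delta(B)}f(B)\,\dd B$. Tonelli's theorem gives $\E W=1$, so $0<Z\le W<\infty$ almost surely. Since $\pi_{n,\alpha}=f/Z$, Jensen's inequality gives
\begin{equation}\label{eq:WZ}
\int\Delta\,\dd\pi_{n,\alpha}\le\log\int e^{\Delta}\,\dd\pi_{n,\alpha}=\log W-\log Z .
\end{equation}

Suppose that Assumption~\ref{as:link}(i) holds, as it does for a canonical link. Midpoint convexity, summed over the entries of $Y$, gives for every $M\in\R^{p\times q}$
\begin{equation}\label{eq:mid}
\tfrac12\bigl[\ell(B_0+M)+\ell(B_0-M)\bigr]\ge-\frac{C_U}{2a}\|XM\|_F^2 .
\end{equation}
Therefore
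\begin{equation}\label{eq:Z}
\begin{aligned}
Z&=\int\frac{f(B_0+M)+f(B_0-M)}2\,\dd M
\ \ge\int\sqrt{f(B_0+M)f(B_0-M)}\,\dd M\\
&\ge e^{-K}\int\exp\Bigl(-\frac{\alpha C_U}{2a}\|XM\|_F^2\Bigr)\pi(M)\,\dd M
\ \ge\ e^{-K-\alpha V}.
\end{aligned}
\end{equation}
The second inequality uses \eqref{eq:mid} and Lemma~\ref{lem:reflect}. The third uses Jensen's inequality and Lemma~\ref{lem:moment}. Insert \eqref{eq:Z} into \eqref{eq:WZ}, use $\log W\le W-1$, and take expectations. This proves \eqref{eq:main}. If $C_U\ge1$ and $K\ge1/p$, then $K+\alpha C_U/p\le(1+\alpha)C_UK$, which gives \eqref{eq:mai}.

\medskip\noindent
\emph{Non-canonical links under Assumption~\ref{as:link}(ii).} The only change is an extra centred term. Taylor's formula for $b$ gives
\[
\ell(B)\ge\frac1a\bigl\langle Y-\E Y,\ \theta(B)-\theta(B_0)\bigr\rangle-\frac{C_U}{2a}\|X(B-B_0)\|_F^2 .
\]
Hence \eqref{eq:mid} holds after subtracting from its right side
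\[
\xi(M)=\frac1a\Bigl\langle Y-\E Y,\ \theta(B_0)-\tfrac12\bigl[\theta(B_0+M)+\theta(B_0-M)\bigr]\Bigr\rangle .
\]
The second argument of this inner product has norm at most $\|XM\|_F$, and the entries of $Y$ are independent with variances at most $aC_U$. Thus $\E\xi(M)=0$ and $\E\xi(M)^2\le C_U\|XM\|_F^2/a$. By Lemma~\ref{lem:moment}, $\xi=\int\xi(M)\,\pi(\dd M)$ is well defined, with $\E\xi=0$ and $\E\xi^2\le2V$. The steps in \eqref{eq:Z} now give $Z\ge e^{-K-\alpha V-\alpha\xi}$, so
\begin{equation}\label{eq:path}
\int\Delta\,\dd\pi_{n,\alpha}\le\log W+K+\alpha V+\alpha\xi .
\end{equation}
Take expectations as before.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:false}]
All three examples have Gaussian responses and $a=1$.

\emph{Without $K\ge1/p$.} Take $b(\theta)=\theta^2/2$, $C_U=1$, the canonical link and $B_0=0$, a value explicitly allowed in \cite{Mai}. Then $\varepsilon_n=0$. But $D_\alpha(P_B,P_{B_0})=\alpha\|XB\|_F^2/2$ is positive for almost every $B$, and the posterior has a density.

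\emph{Without $C_U\ge1$.} Take $n=p=q=1$, $X=1$, $b(\theta)=\theta^2/8$, $C_U=1/4$ and the canonical link. Let $B_0\to\infty$ with $\alpha=20B_0^{-2}\log B_0$. The right side of \eqref{eq:mai} is $(2+o(1))\log B_0$. Write $4Y=B_0+2\zeta$ with $\zeta$ standard normal. The posterior density is proportional to
\[
\exp\{-\alpha(B-B_0-2\zeta)^2/8\}\,(2+B^2)^{-2}.
\]
For fixed $\zeta$, the integral of this function over $[-1,1]$ has order $B_0^{-5/2}$, while its integral over $\{|B|>B_0/20\}$ is $O(B_0^{-3})$. So the posterior mass of $\{|B|\le B_0/20\}$ tends to one, and by bounded convergence so does its expectation. On this set $D_\alpha(P_B,P_{B_0})=\alpha(B-B_0)^2/8\ge\frac94\log B_0$. The left side of \eqref{eq:mai} is thus at least $(\frac94-o(1))\log B_0$.

\emph{Without Assumption~\ref{as:link}.} Take $n=p=q=d$, $X=\I_d$, $b(\theta)=\theta^2/2$, $C_U=1$, $B_0=\operatorname{diag}(1,0,\dots,0)$ and $g(u)=\lambda u$ with $\lambda>0$. Neither $\pi$ nor $\varepsilon_n=O(d^{-1}\log d)$ depends on $\lambda$. Write $Y=\lambda B_0+\zeta$ with $\zeta$ a standard Gaussian matrix. The posterior density of $U=\lambda(B-B_0)$ is proportional to
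\[
\exp\{-\alpha\|U-\zeta\|_F^2/2\}\,\pi(B_0+U/\lambda).
\]
As $\pi$ is bounded, continuous and positive, this posterior density converges pointwise to that of $N(\zeta,\alpha^{-1}\I_{d^2})$ when $\lambda\to\infty$. Since $\bar D_\alpha(P_B,P_{B_0})=\alpha\|U\|_F^2/(2d^2)$, Fatou's lemma shows that the left side of \eqref{eq:mai} has lower limit at least $(1+\alpha)/2$. For fixed $\alpha$ and large $d$, this exceeds the right side.
\end{proof}

\subsection{Proofs for Section~\ref{sec:conc}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:conc}]
Let $N=nq\,\varepsilon_n'\ge1/4$. Then $K\le N$ and $V=C_U/(2p)\le\sqrt N\le2N$. The event in the theorem is $\{\int\Delta\,\dd\pi_{n,\alpha}\le2(1+\alpha)N\}$.

Under Assumption~\ref{as:link}(i), inequality \eqref{eq:path} holds with $\xi=0$. The event can then fail only if $W>e^N$. By Markov's inequality this has probability at most $e^{-N}\le2/N$.

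Under Assumption~\ref{as:link}(ii), we may suppose $N>2$, so that $V\le N$. By \eqref{eq:path}, the event can fail only if $W>e^N$ or $\xi>N$. This has probability at most
\[
e^{-N}+\frac{2V}{N^2}\le\frac{e^{-1}+\sqrt2}{N}<\frac2N.\qedhere
\]
\end{proof}

\subsection{Lemmas}

\begin{lemma}[Reflection inequality]\label{lem:reflect}
For every $M\in\R^{p\times q}$,
\[
\sqrt{\pi(B_0+M)\,\pi(B_0-M)}\ \ge\ \det(\I_q+\tau^{-2}B_0^\top B_0)^{-(p+q+2)/2}\,\pi(M)\ \ge\ e^{-K}\pi(M).
\]
\end{lemma}

\begin{proof}[\bf Proof]
Let $S=\tau^2\I_p+MM^\top$ and $S_\pm=\tau^2\I_p+(B_0\pm M)(B_0\pm M)^\top$. The average of $S_+$ and $S_-$ is $S+B_0B_0^\top$. Since $\log\det$ is concave on positive definite matrices and $S^{-1}\preceq\tau^{-2}\I_p$,
\[
\frac{\sqrt{\det S_+\det S_-}}{\det S}\le\frac{\det(S+B_0B_0^\top)}{\det S}
=\det(\I_q+B_0^\top S^{-1}B_0)\le\det(\I_q+\tau^{-2}B_0^\top B_0).
\]
Raising to the power $-(p+q+2)/2$ gives the first inequality. The second is trivial if $B_0=0$. Otherwise put $x=\|B_0\|_F/(\tau\sqrt{2r^*})$. The matrix $\tau^{-2}B_0^\top B_0$ has $r^*$ nonzero eigenvalues, with mean $2x^2$. By the arithmetic--geometric mean inequality, the last determinant is at most $(1+2x^2)^{r^*}\le(1+x)^{4r^*}$.
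\end{proof}

The next lemma is known \cite{Dic}, \cite[Lemma~1]{Dal}. We prove it to keep the argument self-contained.

\begin{lemma}\label{lem:moment}
The prior is proper, each entry has density proportional to $(\tau^2+t^2)^{-2}$, and $\int\|XM\|_F^2\,\pi(\dd M)=q\tau^2\|X\|_F^2$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $v$ be a column of $M$, let $M_1$ consist of the other columns, and put $S=\tau^2\I_p+M_1M_1^\top$. The substitution $v=S^{1/2}w$ gives
\[
\int_{\R^p}\det(S+vv^\top)^{-(p+q+2)/2}\,\dd v
=(\det S)^{-(p+q+1)/2}\int_{\R^p}(1+w^\top w)^{-(p+q+2)/2}\,\dd w ,
\]
and the last integral is a finite constant. So integrating out a column leaves the same prior in dimension $p\times(q-1)$. Rows behave in the same way, because $\det(\tau^2\I_p+MM^\top)=\tau^{2(p-q)}\det(\tau^2\I_q+M^\top M)$. Integrating out all entries but one therefore leaves a multiple of $(\tau^2+t^2)^{-2}$. This function is integrable, and the substitution $t\mapsto\tau^2/t$ shows that its normalized second moment is $\tau^2$. Changing the sign of a row preserves $\pi$, so $\int MM^\top\pi(\dd M)$ is diagonal and equals $q\tau^2\I_p$. Multiply by $X^\top X$ and take the trace.
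\end{proof}

\section{Closing Discussion}\label{sec:end}

The proof uses only two properties of the prior: its second moment and the pointwise inequality of Lemma~\ref{lem:reflect}. The latter also simplifies other arguments that rely on \cite[Lemma~2]{Dal}. Taking logarithms and integrating against the even density $\pi(M)$ gives the Kullback--Leibler bound
\[
KL\bigl(\pi(\cdot-B_0),\pi\bigr)\le\frac{p+q+2}{2}\log\det(\I_q+\tau^{-2}B_0^\top B_0)\le K .
\]
The outer inequality is Dalalyan's lemma. The middle expression depends continuously on the singular values of $B_0$, so it remains useful when $B_0$ is only close to a matrix of low rank.

The centre of reflection need not be the true parameter. Suppose that $Y$ has a law $P_0$ outside the model, with a density for the same dominating measure. Use this density in place of $L_n(B_0)$, and reflect through any fixed matrix $A$. Under Assumption~\ref{as:link}(i), the bound \eqref{eq:Z} acquires only the factor $e^{\alpha\ell(A)}$, with $K$ now computed at $A$. Hence \eqref{eq:main} holds for $\bar D_\alpha(P_B,P_0)$ after adding $\alpha KL(P_0,P_A)$ to the numerator. This is an analogue of \cite[Theorem~2]{Mai}, which assumes a bound on $b'$ instead.

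\end{document}
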